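# Deployment Complexity of Reinforcement Learning with Convex Model Ensembles: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Modi, Jiang, Tewari and Singh (2020) describe a real environment as a state-dependent convex combination of $K$ known simulators, with weights determined by $d$ features. Later theory mostly treats this as a linear model with $dK$ parameters and ignores convexity. We show that convexity changes how often a learner must return to the real environment. With horizon $H$, an $\epsilon$-optimal policy can be learned in $O(\sqrt{dH}+\log(1/\epsilon))$ deployments of polynomial size. This requires no reachability assumption and has no dependence on the number of states or actions. Earlier guarantees for this and related classes are at least linear in the horizon or in the number of parameters. We also determine the trade-off between deployments and data. For large ensembles and constant accuracy, the minimax number of episodes with $T$ deployments is
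$$K^{\Theta\left(1+\min\{H/T,\ dH/T^2\}\right)}.$$
Nonnegativity is essential: if any constant amount of negative weight is allowed, $\widetilde\Omega(H^{2/3})$ deployments of polynomial size are needed even when $d=1$.

## 1 INTRODUCTION

Learning with simulators usually proceeds in cycles. A policy is prepared in simulation, it is deployed to gather a batch of real episodes, and the simulator is recalibrated. Episodes within a batch can run in parallel, but each new cycle may require testing and approval. The number of cycles is called the deployment complexity (Matsushima et al., 2021; Huang et al., 2022).

Modi et al. (2020) give a clean model of calibration. The learner holds $K$ base models, and the real environment mixes them with weights $W^*\phi(s,a)$, where $\phi$ is a known feature map and $W^*$ is an unknown $K\times d$ matrix. Their definition requires each column of $W^*$ to be a probability vector. Their analysis uses this mainly to bound norms, and the literature on linear mixture MDPs has generally replaced it with a norm constraint. *Is a convex combination of simulators any easier to learn than a linear one?*

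For deployments, existing results suggest that it is not. In standard classes, a learner must understand one step of the episode before it can explore the next, so about $H$ deployments are needed unless the number of parameters is smaller than $H$.

We show that convex ensembles avoid this obstacle. The matrix $W^*$ lies within relative entropy $d\log K$ of the uniform matrix. We construct deployments such that, roughly, one that advances the explored part of the episode by only $\ell$ steps uses up $(\log K)/\ell$ of this budget. After $T$ deployments the learner has therefore advanced about $T^2/d$ steps. Our results are as follows.

1. An algorithm learns with $O(\sqrt{dH}+\log(1/\epsilon))$ deployments and polynomially many episodes (Corollary 4.4).
2. For large $K$, we determine the exponent of the minimax sample complexity up to a constant factor, for every number of deployments (Theorem 4.5).
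3. For every $K\ge4$, the deployment complexity at a polynomial budget is $\widetilde\Theta(\min\{H,\sqrt{dH},dK\})$ (Corollary 5.3).
4. The square-root law fails for signed weights, even when their $\ell_1$ norm is a constant arbitrarily close to one (Proposition 5.4).

**Outline.** Section 2 defines the problem and Section 3 reviews earlier work. Section 4 gives the algorithm and the main theorems. Section 5 proves the lower bounds, and Section 6 concludes. The algorithm is analyzed in Appendix A.

## 2 SETTING AND NOTATION

An episodic MDP has a state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$, an initial distribution, a transition kernel and rewards in $[0,1]$. We take $\mathcal S$ and $\mathcal A$ to be finite, but their sizes appear in no bound. Write $x=(s,a)$ and $x_h=(s_h,a_h)$. The terminal state $s_{H+1}$ is observed. This loses no generality, since one can add the step number to the state and make $s_{H+1}$ a dummy.

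The learner knows $K\ge2$ base models $M_k=(P^k,R^k)$, which differ only in transitions and rewards. It also knows a feature map $\phi:\mathcal S\times\mathcal A\to\Delta_{d-1}$.

**Definition 2.1 (Convex ensemble; Modi et al., 2020).** Let $\mathcal W_0$ be the set of $K\times d$ matrices whose columns are probability vectors. For $W\in\mathcal W_0$, the model $M(W)$ has
$$P^W(\cdot|x)=\sum_{k}[W\phi(x)]_kP^k(\cdot|x),\qquad R^W(\cdot|x)=\sum_{k}[W\phi(x)]_kR^k(\cdot|x).$$

**Example 2.2.** When $d=1$, one weight vector is used everywhere. When $\phi$ takes values among the standard basis vectors, it partitions $\mathcal S\times\mathcal A$ into $d$ cells, each with its own weight vector. All our lower bounds use partitions.

We assume that the real environment is $M(W^*)$ for some $W^*\in\mathcal W_0$. Let $r^W(x)$ be the mean reward in $M(W)$. Let $V^\pi_{W,h}$ and $v^\pi_W$ be the value function and the expected return of $\pi$ in that model, and let $\pi_W$ be an optimal deterministic Markov policy. Put $v^*=\max_\pi v^\pi_{W^*}$. Returns are normalized so that every $V^\pi_{W,h}$ takes values in $[0,1]$.

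**Goal.** In a *deployment*, the learner chooses a policy and a number of episodes, and then observes that many independent episodes. The policy may be randomized and may depend on the history of the current episode. A $(T,N)$-learner uses at most $T\ge1$ deployments and at most $N$ episodes in total, whatever it observes. It is $(\epsilon,\delta)$-PAC if, for every $W^*$, its output $\hat\pi$ satisfies $v^{\hat\pi}_{W^*}\ge v^*-\epsilon$ with probability at least $1-\delta$.

Let $N^*(d,K,H,T)$ be the least $N$ such that every ensemble with parameters $d,K,H$ has a $(\frac14,\frac14)$-PAC $(T,N)$-learner.

**Further notation.** Put $D=dK$. Let $\Pi$ be the finite set of deterministic Markov policies. A mixture $\rho\in\Delta(\Pi)$ draws one policy at the start of each episode, and $\mathbb E^\rho_W$ denotes expectation under $\rho$ in $M(W)$.

To treat transitions and rewards together, define distributions on $\mathcal S\sqcup\{0,1\}$ by
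$$Q^k(s'|x)=\tfrac12P^k(s'|x),\qquad Q^k(1|x)=\tfrac12r^k(x),\qquad Q^k(0|x)=\tfrac12(1-r^k(x)).$$
For any $U\in\mathbb R^{K\times d}$, let $Q^U(\cdot|x)=\sum_k[U\phi(x)]_kQ^k(\cdot|x)$, and define the seminorm $\|U\|_x=\|Q^U(\cdot|x)\|_1$. For $W,W'\in\mathcal W_0$,
$$\|W-W'\|_x=\tfrac12\|P^W(\cdot|x)-P^{W'}(\cdot|x)\|_1+|r^W(x)-r^{W'}(x)|.\tag{1}$$

Let $\mu_W$ be the law of a random matrix in $\mathcal W_0$ with independent columns, where column $j$ equals $e_k$ with probability $W_{kj}$. Its mean is $W$, and
$$\mathrm{KL}(\mu_W\|\mu_{W'})=\sum_{k,j}W_{kj}\log\frac{W_{kj}}{W'_{kj}}=:\mathrm{KL}(W\|W').$$

## 3 RELATED WORK

**Model ensembles and linear mixture MDPs.** In the realizable case, the algorithm of Modi et al. (2020, Theorem 4.1) is $(\epsilon,\delta)$-PAC with $\widetilde O(d^3K^2H^2/\epsilon^2)$ episodes. It has $O(dK\log(dKH/\epsilon))$ iterations, each of which runs a single policy and so is one deployment. Subsequent work improved the statistical rates for norm-bounded signed parameters (Ayoub et al., 2020; Zhou and Gu, 2022). Xiong et al. (2023) bound the number of policy switches in linear mixture MDPs with step-dependent parameters by the dimension times $H$, up to logarithms.

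**Deployment complexity.** Huang et al. (2022) prove that linear MDPs need $\widetilde\Omega(H)$ deployments of polynomial size. For stationary dynamics, their bound is the smaller of $H$ and the dimension, up to logarithms. Algorithms with $O(H)$ deployments are known for tabular MDPs (Qiao et al., 2022) and for linear MDPs under reachability assumptions (Huang et al., 2022; Qiao and Wang, 2023). Zhang et al. (2025) remove reachability by truncating poorly explored state-action pairs. These methods advance one layer at a time. We know of no earlier guarantee for ensembles that is polynomially smaller than both $H$ and $dK$.

**Exploration designed in simulation.** Wagenmaker et al. (2024) show that exploratory policies transfer from a simulator to a low-rank real MDP, assuming reachability and a small total variation gap at every state-action pair. Our deployments are also designed in simulation, but no initial simulator needs to be accurate.

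**Techniques.** We use the decoupling argument of Russo and Van Roy (2016), barycentric spanners (Awerbuch and Kleinberg, 2008), and the standard bracketing analysis of likelihoods (Wong and Shen, 1995). Our exit times are a soft form of the escape events of Kearns and Singh (2002). Counting iterations through relative entropy projections is familiar from boosting (Warmuth et al., 2006), and an entropy budget also gives sublinear round complexity in parallel sampling (Anari et al., 2024). The main new ingredient is Lemma A.4, which converts small relative entropy into exploration of many layers at once.

## 4 ALGORITHM AND MAIN RESULTS

Like the method of Modi et al., Algorithm 1 maintains a shrinking convex version space $\mathcal W_t$. Its current model $W_t$ is the member closest in relative entropy to an initial guess $W_0$. When $W_0$ is uniform, this is the member of maximum entropy. An integer $m\ge1$ trades episodes for deployments.

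> **Algorithm 1: Maximum-entropy calibration**
>
> **Input:** base models, $\phi$, integers $T,n,m$, confidence $\delta$, and $W_0\in\mathcal W_0$ with positive entries.
>
> Set $\beta=D\log(nHK+1)+\log(2eT/\delta)$. For $t=1,\dots,T$:
>
> 1. Choose a design $\rho_t$ for $(\mathcal W_{t-1},W_{t-1})$, as in Definition 4.2, and deploy it for $n$ episodes.
> 2. From each episode keep one record $(x_1,\dots,x_h,o)$, where $h$ is uniform on $[H]$. With equal probability, $o$ is $s_{h+1}$ or a $\mathrm{Bernoulli}(r_h)$ bit.
> 3. Form the log-likelihood
> $$\mathcal L_t(W)=\sum_{\text{records}}\Big[\sum_{i<h}\log P^W(s_{i+1}|x_i)+\log Q^W(o|x_h)\Big].$$
> 4. Set $\mathcal W_t=\{W\in\mathcal W_{t-1}:\mathcal L_t(W)\ge\max_{\mathcal W_{t-1}}\mathcal L_t-\beta\}$.
> 5. Set $W_t=\arg\min_{W\in\mathcal W_t}\mathrm{KL}(W\|W_0)$.
>
> **Output:** $\pi_{W_T}$.

The function $\mathcal L_t$ is concave and upper semicontinuous, so each $\mathcal W_t$ is nonempty, compact and convex.

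We now explain the design. An episode begins with a stretch on which all plausible models agree. After leaving that stretch, it can be simulated by drawing a fresh matrix from $\mu_W$ at every step. This is possible because the weights are probabilities. The resulting sequence of matrices, which we call the *tape*, does not depend on the policy.

If $\mathrm{KL}(W\|\widehat W)=\Delta$, the likelihood ratio between the tapes of $W$ and $\widehat W$ typically stays below $K^m$ for about $(m\log K)/\Delta$ steps. We want a single deployment that explores that far, for every plausible $W$ simultaneously.

**Definition 4.1 (Marked episode).** Let $\mathcal V\subseteq\mathcal W_0$ be compact and convex. Let $\widehat W\in\mathcal V$ satisfy $\mathrm{KL}(W\|\widehat W)<\infty$ for all $W\in\mathcal V$. Put $\underline P(s'|x)=\min_{W'\in\mathcal V}P^{W'}(s'|x)$. For $W\in\mathcal V$ and $\pi\in\Pi$, generate an episode of $\pi$ as follows.

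- Draw a tape $\xi_1,\xi_2,\dots$ independently from $\mu_W$.
- Until an exit occurs, step $h$ moves to $s'$ without exiting with probability $\underline P(s'|x_h)$. It moves to $s'$ and *exits* with probability $(P^W-\underline P)(s'|x_h)$. Let $\tau$ be the exit step, or $\infty$ if there is none.
- At step $\tau+i$, for $i\ge1$, draw the next state from $P^{\xi_i}(\cdot|x_{\tau+i})$.

With $\min\emptyset=\infty$, define
$$Z_i=\prod_{l\le i}\frac{\mu_W(\xi_l)}{\mu_{\widehat W}(\xi_l)},\qquad X=\min\{i\ge m:Z_i>eK^m\},\qquad J=\min\{H,\tau+X\}.$$

The states and actions of a marked episode have their usual law in $M(W)$. The exit step is independent of the tape. The joint law of $\tau$ and $(x_h)_{h\le\tau}$ does not depend on $W$.

**Definition 4.2 (Design).** Let $C=2eHD^{m+2}K^m$. A mixture $\rho\in\Delta(\Pi)$ is a *design* for $(\mathcal V,\widehat W)$ if, for all $\pi\in\Pi$, $W\in\mathcal V$ and $U\in\mathbb R^{K\times d}$,
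$$\Big(\mathbb E^\pi_W\sum_{h\le J}\|U\|_{x_h}\Big)^2\le C\;\mathbb E^\rho_W\sum_{h\le H}\|U\|_{x_h}^2.\tag{2}$$

In words, any parameter error that some policy encounters by step $J$ is also encountered by $\rho$. Lemma A.4 shows that a design always exists.

The analysis applies (2) with $W=W_t$, the model selected after the deployment. The quantities $\Delta_t=\mathrm{KL}(W_t\|W_{t-1})$ sum to at most $d\log K$ when $W_0$ is uniform. The advances $(m\log K)/\Delta_t$ then sum to at least $mT^2/d$. The next theorem makes this precise.

**Theorem 4.3 (PAC bound for Algorithm 1).** Let $\Gamma=\mathrm{KL}(W^*\|W_0)/\log K$, which is at most $d$ when $W_0$ is uniform. Define
$$\mathcal E=\Big(\frac{e\,\Gamma H}{mT^2}\Big)^T\ \text{ if } mT<H,\qquad \mathcal E=0\ \text{ if } mT\ge H.$$
Suppose that $n\ge3\cdot10^5\,T^2H^2D^{m+4}K^m\beta/\epsilon^2$. Then, with probability at least $1-\delta$,
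$$\max_{\pi\in\Pi}|v^\pi_{W_T}-v^\pi_{W^*}|\le\mathcal E+\epsilon/4.$$
In particular, the output has value at least $v^*-2\mathcal E-\epsilon/2$.

**Corollary 4.4 (Square-root law).** Take $W_0$ uniform, $m=1$, and
$$T=\min\Big\{H,\ \big\lceil\max\{e\sqrt{dH},\ \log(4/\epsilon)\}\big\rceil\Big\}.$$
Then Algorithm 1 is $(\epsilon,\delta)$-PAC with $\widetilde O(d^6K^7H^2T^3/\epsilon^2)$ episodes in total.

Indeed, either $T=H$ and $\mathcal E=0$, or $\mathcal E\le e^{-T}\le\epsilon/4$. This number of deployments does not depend on $K$. If an upper bound on $\Gamma$ is known, it replaces $d$ in the choice of $T$, so a good initial simulator saves deployments.

Varying $m$ gives the optimal trade-off.

**Theorem 4.5 (Episodes versus deployments).** There are absolute constants $c_1,c_2>0$ with the following property. Let $d,H,T\ge1$ and $K\ge\max\{8,d,H^2\}$, and put $\omega=\min\{H/T,\ dH/T^2\}$. Then
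$$K^{c_1(1+\omega)}\le N^*(d,K,H,T)\le K^{c_2(1+\omega)}.$$

The exponent falls like $1/T$ until $T=d$, and then like $1/T^2$ until it becomes constant. For a budget of $K^c$ episodes, with $c$ a sufficiently large constant, the deployment complexity is $\Theta(\min\{H,\sqrt{dH}\})$ with no logarithmic gap.

**Comparison to Modi et al. (2020).** Consider a global combination ($d=1$) of $K\ge H$ simulators at constant accuracy. Their guarantee is $\widetilde O(K)$ deployments, a layer-by-layer method would use $H$, and Algorithm 1 uses $O(\sqrt H)$. Our episode count has the same $1/\epsilon^2$ dependence as theirs, but a larger polynomial factor, which we have not optimized. Their theorem also allows approximation error, which we do not treat.

**Computational characteristics.** Steps 4 and 5 are convex programs in $D$ variables. Finding a design needs no new real data, but (2) is an infinite system of linear inequalities over $\Delta(\Pi)$, and we know no efficient way to solve it. As in Modi et al., the guarantee is statistical.

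## 5 HARDNESS RESULTS AND SIGNED WEIGHTS

Our lower bounds use combination locks, with an induction over deployments in the style of Huang et al. (2022). The main task is to fit a long lock inside a convex combination.

An *$(L,\alpha)$-lock* is a random MDP determined by independent secrets $\sigma_1,\dots,\sigma_L$, with the following properties.

- An episode visits doors $1,\dots,L$ in order. It never returns to an earlier door, and it may fall into an absorbing sink.
- The dynamics at door $i$ depend only on $\sigma_i$.
- An agent that reaches door $i$ with information independent of $\sigma_i$ passes it with probability at most $\alpha$.
- Passing door $L$ leads to a state that pays $1$ and moves to the sink. There is no other reward.

**Lemma 5.1.** Suppose every realization of an $(L,\alpha)$-lock has $v^*\ge\frac12$. Any $(T,N)$-learner that is $(\frac14,\frac14)$-PAC on all realizations satisfies
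$$6(N+1)\ge\alpha^{-\lfloor L/(T+1)\rfloor}.$$

*Proof.* Let $\ell=\lfloor L/(T+1)\rfloor$, and assume $\ell\ge1$. Treat one test episode of the output policy as deployment $T+1$. Consider a modified experiment in which an episode of deployment $t$ is sent to the sink as soon as it passes door $t\ell$. Call such an episode *cut*.

In the modified experiment, the policy and size of deployment $t$ are determined by $\sigma_1,\dots,\sigma_{(t-1)\ell}$ and by randomness independent of the secrets. Condition on everything before this deployment. When one of its episodes reaches a door $i>(t-1)\ell$, the history of that episode is independent of $\sigma_i$. Each episode is therefore cut with probability at most $\alpha^\ell$. By a union bound, some episode is cut with probability at most $(N+1)\alpha^\ell$.

The two experiments can be coupled to agree unless an episode is cut. If none is cut, the test episode earns nothing. Hence $\mathbb E\,v^{\hat\pi}\le(N+1)\alpha^\ell$. The PAC property gives $\mathbb E\,v^{\hat\pi}\ge\frac34\cdot\frac14>\frac16$. ∎

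**Hardness for convex ensembles.** If $g$ doors share one column of $W^*$, each receives weight $1/g$ and takes about $g$ steps to open. With $g=L/d$, a lock with $L$ doors fits in horizon about $L^2/d$.

**Proposition 5.2.** Let $L,m\ge1$ and $q\ge2$ be integers, and put $g=\lceil L/d\rceil$. Suppose $K\ge2mgq$ and $H\ge10mgL$. Then some convex ensemble with partition features and $q$ actions contains an $(L,q^{-m})$-lock with $v^*\ge\frac12$ in every realization.

*Proof.* Assign the doors distinct pairs $(j_i,u_i)\in[d]\times[g]$. All states of door $i$ have feature $e_{j_i}$. The goal and the sink have feature $e_1$.

At door $i$, the agent first spends $2m$ steps typing a guess $a\in[q]^{2m}$, which is stored in the state. All base models agree on these steps. The agent then waits in states $(i,a,O)$, where actions have no effect. Here $O\subset[2m]$ is the set of digits checked so far, and it starts empty.

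Index the base models by $(u,c,y)\in[g]\times[2m]\times[q]$, adding duplicates if $K$ is larger. At $(i,a,O)$, model $(u,c,y)$ acts as follows.

- If $u\ne u_i$ or $c\in O$, the state is unchanged.
- Otherwise, if $a_c\ne y$, the agent falls into the sink.
- Otherwise, $c$ is added to $O$. The door is passed when $|O|$ reaches $m$.

Draw independent uniform codes $\sigma_{j,u}\in[q]^{2m}$, and let $\sigma_i=\sigma_{j_i,u_i}$. Column $j$ of $W^*$ gives weight $1/(2mg)$ to each model $(u,c,\sigma_{j,u}(c))$ with $u\in[g]$ and $c\in[2m]$. These weights sum to one.

In $M(W^*)$, each unchecked digit is selected with probability $1/(2mg)$ per waiting step and is compared with $\sigma_i$. The order of selection can be drawn in advance, independently of the guess and the secret. A guess independent of $\sigma_i$ therefore passes with probability at most $q^{-m}$.

More than $m$ digits are always unchecked, so a check occurs with probability at least $1/(2g)$ per step. An agent that knows the secrets collects the reward in expected time at most $2mL+2mgL+1\le5mgL\le H/2$. Markov's inequality gives $v^*\ge\frac12$. ∎

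*Proof of Theorem 4.5.* For the upper bound, take $W_0$ uniform and $\epsilon=\delta=\frac14$. If $T>H$, use only $H$ deployments with $m=1$. If $T\le H$, take $m=\lceil16e\omega\rceil$. Then either $mT\ge H$ or $edH/(mT^2)\le\frac1{16}$. In all cases $\mathcal E\le\frac1{16}$, and Theorem 4.3 gives a $\frac14$-optimal policy. Since $d,H\le K$, the number of episodes is $K^{O(m)}$.

For the lower bound, first suppose $\omega\ge60$. Set $L=T+1$ and $m=\lfloor\omega/60\rfloor$. Then $L\le2T$ and $g\le3\max\{1,T/d\}$, so
$$10mgL\le60m\max\{T,T^2/d\}=60mH/\omega\le H.$$
It follows that $2mg\le H/10\le\sqrt K/10$, so $q=\lfloor K/(2mg)\rfloor\ge9\sqrt K$. Lemma 5.1 and Proposition 5.2 give $6(N+1)\ge9K^{m/2}$, and hence $N\ge K^{m/2}$.

If $\omega<60$, it suffices to show $N\ge\sqrt K$. Let $M_k$ pay $1$ for action $k$ at the initial state and nothing otherwise, with every action leading to the sink. Let all columns of $W^*$ equal $e_k$, for a uniform $k$. On all-zero feedback, the learner and one test episode try at most $N+1$ actions, so $\mathbb E\,v^{\hat\pi}\le(N+1)/K$. The PAC property gives $N+1\ge9K/16$, which suffices for $K\ge8$. ∎

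**Corollary 5.3 (All ensemble sizes).** For all $d,H\ge1$ and $K\ge4$, there is an ensemble with two actions on which every $(\frac14,\frac14)$-PAC $(T,N)$-learner has
$$T=\Omega\Big(\frac{\min\{H,\sqrt{dH},dK\}}{\log(N+2)}\Big).$$
For polynomial $N$, this is tight up to logarithmic factors.

*Proof.* Take $m=1$, $q=2$ and $L=\lfloor\min\{H/10,\sqrt{dH/20},d\lfloor K/4\rfloor\}\rfloor$. The claim is trivial if $L=0$. Otherwise $4g\le K$. Also $10gL\le H$, since either $g=1$ or $g\le2L/d$. Lemma 5.1 and Proposition 5.2 give $2^{\lfloor L/(T+1)\rfloor}\le6(N+1)$, which is the lower bound.

Corollary 4.4 attains the terms $H$ and $\sqrt{dH}$. The theorem of Modi et al. quoted in Section 3 attains $\widetilde O(dK)$. ∎

**Hardness for signed weights.** One might expect that a bound on the $\ell_1$ norm of the weights would be enough for the square-root law. It is not.

**Proposition 5.4.** Let $\nu>0$, and let $L$ be a power of two with $L\le\min\{H/6,(\nu H/3)^{2/3}\}$. There are $2L+1$ base models and an $(L,\frac12)$-lock with $v^*\ge\frac12$ whose realizations all have the form $\sum_kw_kM_k$, with
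$$\sum_kw_k=1,\qquad\sum_k\max\{-w_k,0\}\le\nu,\qquad\|w\|_2\le2.$$
Learning such combinations therefore needs $T=\Omega(\min\{H,(\nu H)^{2/3}\}/\log(N+2))$.

*Proof.* At each door, the agent types one sign $a\in\{\pm1\}$ and then waits. For $z\in\{\pm1\}^L$, let $M_z$ be the model in which a waiting agent passes door $i$ with probability $(1+az_i)/2$ and otherwise falls into the sink. This kernel is affine in $z$. Let $M_{\rm stay}$ leave waiting states unchanged. The models agree at all other states.

Let $z^1,\dots,z^L$ be the rows of a Hadamard matrix. The base models are $M_{\rm stay}$ and $M_{\pm z^k}$ for $k\in[L]$. Draw $\sigma$ uniformly from $\{\pm1\}^L$ and write $\sigma=\sum_kc_kz^k$. Then $\|c\|_2=1$ and $\|c\|_1\le\sqrt L$. With $\lambda=\min\{1,2\nu/\sqrt L\}$, the real environment is
$$(1-\lambda)M_{\rm stay}+\lambda M_\sigma=(1-\lambda)M_{\rm stay}+\frac\lambda2(M_{z^1}+M_{-z^1})+\frac\lambda2\sum_kc_k(M_{z^k}-M_{-z^k}).$$

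The left side is a valid $(L,\frac12)$-lock. On the right side, the weights sum to one, their negative parts total at most $\lambda\sqrt L/2\le\nu$, and their Euclidean norm is at most $1+1/\sqrt2$. An informed agent finishes in expected time $L(1+1/\lambda)+1\le3L/\lambda\le H/2$, so $v^*\ge\frac12$. Apply Lemma 5.1 with the largest admissible $L$. ∎

**Discussion.** For one global weight vector, Proposition 5.4 separates convex from signed combinations. Convex combinations need only $O(\sqrt H)$ deployments. Any constant negative mass forces $\widetilde\Omega(H^{2/3})$. A Euclidean norm constraint alone, as is usual for linear mixture MDPs, forces $\widetilde\Omega(H)$, by taking $\nu=\sqrt H$.

Sharing weights across steps also matters. Giving every step its own weight vector corresponds to $d=H$, where our bounds recover the familiar order $H$.

## 6 CONCLUSION

Requiring the weights of a model ensemble to be probabilities changes the amount of adaptivity that learning needs. For large ensembles, $\Theta(\min\{H,\sqrt{dH}\})$ deployments of polynomial size are necessary and sufficient, and Theorem 4.5 gives the cost of using fewer. We leave open whether this number of deployments is compatible with the best fully adaptive sample complexity, whether designs can be computed efficiently, and whether $2/3$ is the right exponent for signed weights of bounded $\ell_1$ norm.

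## A Proofs from the main text

Section A.1 bounds the total movement of the estimates, constructs the design, and measures the progress of one deployment. Section A.2 combines these facts.

### A.1 Key lemmas

We use the Pythagorean inequality of Csiszár (1975). If $W_0$ has positive entries and $\widehat W$ minimizes $\mathrm{KL}(\cdot\|W_0)$ over a compact convex set $\mathcal V\subseteq\mathcal W_0$, then
$$\mathrm{KL}(W\|W_0)\ge\mathrm{KL}(W\|\widehat W)+\mathrm{KL}(\widehat W\|W_0)\qquad\text{for all }W\in\mathcal V.\tag{3}$$
This is the usual statement applied to the distributions $W/d$ on $[K]\times[d]$. It shows that every pair $(\mathcal W_t,W_t)$ meets the finiteness condition in Definition 4.1.

Let $X_t$ denote the variable $X$ of that definition for $\mathcal V=\mathcal W_{t-1}$, $\widehat W=W_{t-1}$ and $W=W_t$. Put
$$\kappa_t=\frac{\mathrm{KL}(W_t\|W_{t-1})}{m\log K}.$$
Expectations involving marked episodes are always taken with the algorithm's data held fixed.

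**Lemma A.1 (Entropy budget).** For every $\gamma>0$, we have $\mathbb E\,e^{-\gamma X_t}\le\kappa_t/\gamma$. If $W^*\in\mathcal W_T$, then $\sum_{t\le T}\kappa_t\le\Gamma/m$.

*Proof.* Fix an integer $\ell\ge1$. Let $a$ and $a'$ be the probabilities of $\{X_t\le\ell\}$ when the tape is drawn from $\mu_{W_t}$ and from $\mu_{W_{t-1}}$, respectively. On $\{X_t=i\}$ the likelihood ratio $Z_i$ exceeds $eK^m$. Summing over $i\le\ell$ gives $a\ge eK^ma'$. By data processing and $(1-a)\log(1-a)\ge-a$,
$$\ell\,\mathrm{KL}(W_t\|W_{t-1})\ge a\log\frac a{a'}+(1-a)\log(1-a)\ge a\,m\log K.$$
Thus $\Pr(X_t\le y)\le\kappa_ty$ for all real $y\ge0$, and
$$\mathbb E\,e^{-\gamma X_t}=\int_0^\infty\gamma e^{-\gamma y}\Pr(X_t\le y)\,dy\le\kappa_t/\gamma.$$

Since $W_t\in\mathcal W_{t-1}$, inequality (3) telescopes to
$$\sum_{t\le T}\mathrm{KL}(W_t\|W_{t-1})\le\mathrm{KL}(W_T\|W_0)\le\mathrm{KL}(W^*\|W_0).\qquad∎$$

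**Lemma A.2 (Spanner).** Let $\mathcal V$ and $\underline P$ be as in Definition 4.1. Let $b(x)=1-\sum_{s'}\underline P(s'|x)$ be the exit probability at $x$. There are $S_1,\dots,S_{D'}\in\mathcal V$ with $D'\le D$ and average $\bar S$ such that, for all $W\in\mathcal V$,
$$0\le P^W-\underline P\le D\,(P^{\bar S}-\underline P),\qquad b(x)\le2\sum_i\|W-S_i\|_x.$$

*Proof.* Among bases of $\mathrm{span}(\mathcal V)$ drawn from $\mathcal V$, choose one with the largest absolute determinant. By Cramer's rule, every $W'\in\mathcal V$ equals $\sum_ic_iS_i$ with $|c_i|\le1$. Comparing column sums gives $\sum_ic_i=1$. Hence, entrywise,
$$P^{W'}-\underline P=\sum_ic_i(P^{S_i}-\underline P)\le\sum_i(P^{S_i}-\underline P),$$
which proves the first claim.

Similarly, $P^W-P^{W'}\le\sum_i|P^W-P^{S_i}|$ entrywise. Maximize over $W'$ for each $s'$, sum over $s'$, and apply (1). ∎

**Lemma A.3 (Decoupling).** Let $(u,\psi)$ be a finitely supported random pair, consisting of a vector in $\mathbb R^p$ and a seminorm on $\mathbb R^p$. If $(u',\psi')$ is an independent copy, then
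$$(\mathbb E\,\psi(u))^2\le p\,\mathbb E\,\psi'(u)^2.$$

*Proof.* By the Hahn–Banach theorem, choose $z=z(u,\psi)$ with $z^\top u=\psi(u)$ and $|z^\top y|\le\psi(y)$ for all $y$. Let $\Sigma=\mathbb E\,uu^\top$. Almost surely $u$ lies in the range of $\Sigma$, so Cauchy–Schwarz gives
$$(\mathbb E\,z^\top u)^2\le\mathbb E[u^\top\Sigma^+u]\;\mathbb E[z^\top\Sigma z]\le p\,\mathbb E(z^\top u')^2\le p\,\mathbb E\,\psi(u')^2.$$
By symmetry, $\mathbb E\,\psi(u')^2=\mathbb E\,\psi'(u)^2$. ∎

The next lemma is the central step. A trajectory probability has degree up to $H$ in $W$, so direct decoupling would cost a dimension exponential in $H$. After conditioning on the tape, the dependence on $W$ reduces to one linear factor and a scalar that does not depend on the policy.

**Lemma A.4 (Existence of designs).** Every pair $(\mathcal V,\widehat W)$ as in Definition 4.1 has a design.

*Proof.* Write
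$$A(\pi,W,U)=\mathbb E^\pi_W\sum_{h\le J}\|U\|_{x_h},\qquad B(\pi,W,U)=\mathbb E^\pi_W\sum_{h\le H}\|U\|^2_{x_h}.$$
Let $(\pi,W,U)$ be any finitely supported random triple, and let $\pi'$ be an independent copy of $\pi$. We first show that
$$\big(\mathbb E\,A(\pi,W,U)\big)^2\le C\,\mathbb E\,B(\pi',W,U).\tag{4}$$

Divide the steps of a marked episode into $2H$ slots, some of which may be empty. For $h\in[H]$, an *early slot* holds step $h$ if $h\le\tau$. For $0\le i<H$, a *late slot* holds step $\tau+1+i$ if this is at most $H$. Every step lies in exactly one slot.

Fix a slot, and let $A_\circ$ and $B_\circ$ be its contributions to $A$ and $B$. By Cauchy–Schwarz over the slots, (4) follows from
$$\big(\mathbb E\,A_\circ(\pi,W,U)\big)^2\le eD^{m+2}K^m\;\mathbb E\,B_\circ(\pi',W,U).\tag{5}$$

*Early slots.* Run a marked episode of $\pi$. Set $u=U$ and $\psi=\mathbf 1\{h\le\tau\}\|\cdot\|_{x_h}$. Given the triple, the law of $\psi$ depends only on $\pi$. Lemma A.3 therefore gives (5) with constant $D$.

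*Late slots with $i\ge m$.* Define a *reference episode* as in Definition 4.1, but with exit kernel $P^{\bar S}-\underline P$ and with a tape drawn from $\mu_{\widehat W}$. Its law does not depend on $W$.

On the event that the slot is nonempty, consider $\tau$, the tape entries $\xi_1,\dots,\xi_i$, and the path up to $x_{\tau+1+i}$. Their law under $W$ has density $G(W)Z_i$ with respect to the reference law, where
$$G(W)=\frac{(P^W-\underline P)(s_{\tau+1}|x_\tau)}{(P^{\bar S}-\underline P)(s_{\tau+1}|x_\tau)}.$$
Lemma A.2 gives absolute continuity and $0\le G(W)\le D$. Since $1=\frac1d\sum_{k,j}W_{kj}$ on $\mathcal W_0$, the function $G$ extends to a linear functional on $\mathbb R^{K\times d}$.

Draw $\xi_1,\dots,\xi_i$ from $\mu_{\widehat W}$, independently of the triple, and condition on them. Run a reference episode of $\pi$ with this tape. On the $D^2$-dimensional space $\mathbb R^{K\times d}\otimes\mathbb R^{K\times d}$, define
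$$u=\mathbf 1\{i<X\}\,Z_i\;W\otimes U,\qquad\psi(Y)=\|(G\otimes\mathrm{id})Y\|_{x_{\tau+1+i}},$$
with $\psi=0$ if the slot is empty. The vector $u$ is determined by $W$, $U$ and the tape.

A conditionally independent copy $\psi'$ comes from a reference episode of $\pi'$ with the same tape. Mark the quantities of that episode with primes. When $m\le i<X$ we have $Z_i\le eK^m$, so, if the primed slot is nonempty,
$$\psi'(u)^2\le eK^mD\cdot Z_i\,G'(W)\,\|U\|^2_{x'_{\tau'+1+i}}.$$
Averaging over the tape and changing measure back to $W$ gives
$$\mathbb E\,\psi(u)=\mathbb E\,A_\circ(\pi,W,U),\qquad\mathbb E\,\psi'(u)^2\le eK^mD\;\mathbb E\,B_\circ(\pi',W,U).$$
Apply Lemma A.3 conditionally on the tape, and then Jensen's inequality. This proves (5) with constant $eK^mD^3$.

*Late slots with $i<m$.* Here $i<X$ always holds. We may average out the tape, so that transitions after the exit follow $P^W$. Use a reference episode with the same exit kernel as above and with later transitions from $\frac1K\sum_kP^k$.

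The density is $G(W)\prod_{l=1}^iG_l(W)$, where the likelihood ratio $G_l(W)$ of step $\tau+l$ is linear in $W$ and lies in $[0,K]$. Take
$$u=W^{\otimes(i+1)}\otimes U,\qquad\psi(Y)=\|(G\otimes G_1\otimes\dots\otimes G_i\otimes\mathrm{id})Y\|_{x_{\tau+1+i}},$$
again with $\psi=0$ if the slot is empty. The dimension is $D^{i+2}$ and the density is at most $DK^i$. The same change of measure and Lemma A.3 prove (5) with constant $D^{i+3}K^i\le D^{m+2}K^m$.

All three constants are at most $eD^{m+2}K^m$, so (4) holds.

*From (4) to a design.* Since $\sqrt{Cy}\le y+C/4$, inequality (4) gives
$$\mathbb E\,A(\pi,W,U)-\mathbb E\,B(\pi',W,U)\le C/4.$$
By the minimax theorem, for every finite set of triples there is a $\rho\in\Delta(\Pi)$ such that all of them satisfy
$$A(\pi,W,U)-\mathbb E_{\pi'\sim\rho}B(\pi',W,U)\le C/4.$$
Each such constraint is closed and $\Delta(\Pi)$ is compact. Hence one $\rho$ satisfies the constraints for all triples.

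Replacing $U$ by $cU$ gives $cA-c^2\,\mathbb E_\rho B\le C/4$ for every $c>0$. Optimizing over $c$ yields $A^2\le C\,\mathbb E_\rho B$, which is (2). ∎

**Lemma A.5 (Concentration).** With probability at least $1-\delta$, the following holds for every $t\le T$. We have $W^*\in\mathcal W_t$, and all $W,W'\in\mathcal W_t$ satisfy
$$\mathbb E^{\rho_t}_{W}\sum_{h\le H}\|W-W'\|_{x_h}^2\le640H\beta/n.$$

*Proof.* Condition on the past and assume $W^*\in\mathcal W_{t-1}$. Include the sampled policy in each record, and let $f_W$ be the mass function of a record under $W$. It is a factor independent of $W$ times a product of at most $H$ linear forms in $W$ with nonnegative coefficients. The same formulas define $f_W$ and $\mathcal L_t(W)$ for any nonnegative matrix. Write $\mathsf h(f,f')=\|\sqrt f-\sqrt{f'}\|_2$.

Let $W^+$ be $W$ with each entry rounded up to a multiple of $1/(nHK)$. There are at most $(nHK+1)^D$ such matrices. Each satisfies $f_{W^+}\ge f_W$, and the total mass of $f_{W^+}$ is at most $(1+\frac1{nH})^H\le e^{1/n}\le1+\frac2n$. In particular,
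$$\sum\sqrt{f_{W^+}f_{W^*}}\le1+\tfrac1n-\tfrac12\mathsf h^2(f_{W^+},f_{W^*}).$$
The records are independent, so each of the two quantities
$$\mathcal L_t(W^+)-\mathcal L_t(W^*),\qquad\tfrac12\big(\mathcal L_t(W^+)-\mathcal L_t(W^*)\big)+\tfrac n2\mathsf h^2(f_{W^+},f_{W^*})$$
has exponential moment at most $e$. By Markov's inequality and a union bound, with probability at least $1-\delta/T$, both are at most $\beta$ for every $W^+$.

The first bound and $\mathcal L_t(W)\le\mathcal L_t(W^+)$ give $W^*\in\mathcal W_t$. For $W\in\mathcal W_t$ we have $\mathcal L_t(W^+)\ge\mathcal L_t(W^*)-\beta$, so the second bound gives $\mathsf h^2(f_{W^+},f_{W^*})\le3\beta/n$. Also,
$$\mathsf h^2(f_{W^+},f_W)\le\sum(f_{W^+}-f_W)\le2/n\le2\beta/n.$$
The triangle inequality gives $\mathsf h^2(f_W,f_{W^*})\le10\beta/n$. Hence $\mathsf h^2(f_W,f_{W'})\le40\beta/n$ for all $W,W'\in\mathcal W_t$.

Write $f_W=g_W\,Q^W(o|x_h)$, where $g_W$ is the law of the record without $o$. Then
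$$\sqrt{g_W}\big(\sqrt{Q^{W'}}-\sqrt{Q^W}\big)=\big(\sqrt{f_{W'}}-\sqrt{f_W}\big)-\big(\sqrt{g_{W'}}-\sqrt{g_W}\big)\sqrt{Q^{W'}}.$$
Marginalization does not increase $\mathsf h$, so the left side has Euclidean norm at most $2\mathsf h(f_W,f_{W'})$. Using $\|Q-Q'\|_1\le2\mathsf h(Q,Q')$ for probability distributions, we obtain
$$\frac1H\,\mathbb E^{\rho_t}_W\sum_h\|W-W'\|^2_{x_h}\le16\,\mathsf h^2(f_W,f_{W'})\le640\beta/n.$$
A union bound over $t$ completes the proof. ∎

For integers $h\le H$, let $p_t(h)$ be the maximum over $\pi\in\Pi$ of $\Pr(\tau\le h)$ in a marked episode with $\mathcal V=\mathcal W_t$. This does not depend on which $W\in\mathcal W_t$ generates the episode. We have $p_t(h)=0$ for $h\le0$, including $h=-\infty$. Set
$$\eta=2D\sqrt{640\,CH\beta/n}.$$

**Lemma A.6 (Progress in one deployment).** On the event of Lemma A.5, for all $t\in[T]$, $h\le H$ and $\pi\in\Pi$,
$$p_t(h)\le\mathbb E\,p_{t-1}(h-X_t)+\eta,\tag{6}$$
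$$|v^\pi_{W_t}-v^\pi_{W^*}|\le\mathbb E\,p_{t-1}(H-X_t)+\eta.\tag{7}$$

*Proof.* Consider a marked episode of $\pi$ with $\mathcal V=\mathcal W_{t-1}$, $\widehat W=W_{t-1}$ and $W=W_t$. Inequality (2) holds for all members of $\mathcal W_{t-1}$, so it applies to the data-dependent choice $W_t$. Together with Lemma A.5, it gives
$$\mathbb E\sum_{l\le J}\|W_t-W'\|_{x_l}\le\frac\eta{2D}\qquad\text{for all }W'\in\mathcal W_t.\tag{8}$$
Since $\tau$ and $X_t$ are independent, we also have
$$\Pr(J<h)\le\Pr(\tau\le h-X_t)\le\mathbb E\,p_{t-1}(h-X_t).\tag{9}$$

Let $\mathcal F_l$ record $x_1,\dots,x_l$, whether and when an exit occurred before step $l$, and the tape entries used before step $l$. Then $\{l\le J\}\in\mathcal F_l$ for $l\le H$. Indeed, this event is automatic if $\tau\ge l$. If $l=\tau+1+i$, it is the event $\{i<X_t\}$, which depends only on $\xi_1,\dots,\xi_i$. Given $\mathcal F_l$, the next state has law $P^{W_t}(\cdot|x_l)$.

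*Proof of (6).* Let $\underline P_t$ and $b_t$ be the common kernel and the exit probability of the new version space $\mathcal W_t$. Given the marked episode, flag each step $l$ independently with probability
$$1-\underline P_t(s_{l+1}|x_l)/P^{W_t}(s_{l+1}|x_l).$$
An unflagged move to $s'$ has probability $\underline P_t(s'|x_l)$. The first flagged step therefore has the law of the exit step for $\mathcal W_t$. Given $\mathcal F_l$, step $l$ is flagged with probability $b_t(x_l)$.

If one of the first $h$ steps is flagged, then either $J<h$ or some step $l\le J$ is flagged. Thus
$$\Pr(\text{a flag by step }h)\le\Pr(J<h)+\mathbb E\sum_{l\le J}b_t(x_l).$$
The first term is bounded by (9). The second is at most $\eta$, by (8) and Lemma A.2 applied to $\mathcal W_t$. Maximizing over $\pi$ proves (6).

*Proof of (7).* Let $F_l=V^\pi_{W_t,l}-V^\pi_{W^*,l}$. The Bellman equations give
$$F_l(s_l)=\zeta_l+\mathbb E[F_{l+1}(s_{l+1})\mid\mathcal F_l],$$
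where
$$\zeta_l=(r^{W_t}-r^{W^*})(x_l)+\sum_{s'}(P^{W_t}-P^{W^*})(s'|x_l)\,V^\pi_{W^*,l+1}(s').$$
Values lie in $[0,1]$, so (1) gives $|\zeta_l|\le\|W_t-W^*\|_{x_l}$. Multiply the recursion by $\mathbf 1\{l\le J\}$, take expectations, and sum over $l$. This yields
$$v^\pi_{W_t}-v^\pi_{W^*}=\mathbb E\sum_{l\le J}\zeta_l+\mathbb E\,F_{J+1}(s_{J+1}).$$
Since $F_{H+1}=0$ and $|F_l|\le1$, the last term has absolute value at most $\Pr(J<H)$. Apply (8) with $W'=W^*$, and then (9). ∎

### A.2 Proof of Theorem 4.3

Work on the event of Lemma A.5. The condition on $n$ gives
$$(T\eta)^2=5120e\,T^2H^2D^{m+4}K^m\beta/n\le\epsilon^2/16.$$

First suppose $mT\ge H$. Since $X_t\ge m$, induction on (6) gives $p_t(h)\le t\eta$ for all $h\le\min\{H,mt\}$. Because $H-X_T\le m(T-1)$, inequality (7) bounds the value error by $T\eta\le\epsilon/4$.

In general, fix $\gamma>0$. We claim that, for all integers $h\le H$,
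$$p_t(h)\le e^{\gamma h}\prod_{i=1}^t\frac{\kappa_i}\gamma+t\eta.$$
For $t=0$, this holds because $p_0(h)=0$ for $h\le0$ and $p_0(h)\le1$ otherwise. The inductive step follows from (6) and the bound $\mathbb E\,e^{-\gamma X_t}\le\kappa_t/\gamma$ of Lemma A.1.

Substitute the claim for $t=T-1$ into (7). Then use Lemma A.1 and the inequality of arithmetic and geometric means. For every $\pi\in\Pi$,
$$|v^\pi_{W_T}-v^\pi_{W^*}|\le e^{\gamma H}\prod_{t=1}^T\frac{\kappa_t}\gamma+T\eta\le e^{\gamma H}\Big(\frac\Gamma{\gamma mT}\Big)^T+\frac\epsilon4.$$
Choosing $\gamma=T/H$ makes the first term equal to $\big(e\Gamma H/(mT^2)\big)^T$.

Finally, $\pi_{W_T}$ is optimal in $M(W_T)$. Its loss in $M(W^*)$ is therefore at most twice the uniform value error, that is, at most $2\mathcal E+\epsilon/2$. ∎
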